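# Sharp Limits of Off-policy Learning for Runtime Uncertainty with Sparsely Observed Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy chosen offline may be executed online with its action probabilities distorted by factors up to $e^{\pm\alpha}$. Xu, Ye, Ruan and Yang (2022) call this runtime uncertainty and propose pessimistic estimators against it. We determine how much protection any method can give when rewards are bounded but otherwise arbitrary and the log is smaller than the number $S$ of contexts. The number $k$ of actions is fixed, the context distribution is known, and the logging policy is known and bounded away from zero.

Take $n=S^\gamma$ samples with $0<\gamma<1$. As $S\to\infty$, the minimax error in estimating the worst-case executed value is within universal constant factors of

$$(1-e^{-\alpha})\min\Big\{1,\ (1-\gamma)\sqrt{\min\{k,1+e^\alpha\}}\Big\}.$$

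The same holds for the minimax regret of selecting from a policy class of fixed size. When $1\ll n\ll\sqrt S$, the supremum of the limiting regret over $k$ and the class size is exactly $\tanh(\alpha/2)$, and ordinary inverse propensity scoring attains it. The main tool is a tight polynomial approximation theorem for the conditional value at risk of $k$ real variables.

## 1 Introduction

A serving system rarely executes a policy exactly as designed. Business rules reweight items, and overloaded services divert traffic. Xu et al. (2022) model such effects by the uncertainty set

$$\mathcal U_\alpha(\pi)=\{\pi':\ e^{-\alpha}\pi(a|x)\le\pi'(a|x)\le e^{\alpha}\pi(a|x)\ \text{ for all }a,x\}.$$

They train against perturbations of the logging policy and test under perturbations of the deployed policy. Their generalization theorem concerns the nominal value $V(\pi)$. It leaves open what can be guaranteed about the quantity at stake in deployment, the *robust value*

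$$W(\pi)=\min_{\pi'\in\mathcal U_\alpha(\pi)}V(\pi').$$

Three questions arise:

1. Can a better method select the most robust policy in a small class?
2. How tight can a valid lower bound on $W(\pi)$ be?
3. How do the answers depend on the sample size, the number of actions and $\alpha$?

The perturbation moves probability from good actions to bad actions within each context. Its damage therefore depends on several mean rewards at the same context, whereas a log entry shows one action. A log that visits each context at most $m$ times is informative only about polynomials of degree $m$ in those means. We show that the best polynomial approximation error gives the exact limit of evaluation, and we compute that error up to universal constants.

For unstructured rewards and a known context distribution, our contributions are as follows.

- We find the degree-$m$ approximation error of the robust value for every $m$, $k$ and $\alpha$, with no logarithmic loss (Theorem 1).
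- For $S^{1-1/m}\ll n\ll S^{1-1/(m+1)}$, we find the exact limiting error of evaluation and the order of the regret of policy selection (Theorems 2 and 3).
- For $1\ll n\ll\sqrt S$, no selection rule improves on the guarantee $\tanh(\alpha/2)$ of ordinary inverse propensity scoring (IPS) uniformly over action sets and finite classes (Corollary 1).
- For $\alpha\le1$, the order of the risks is unchanged when the log itself was collected under runtime uncertainty (Corollary 2).

## 2 Background and Related Work

Table 1 compares our setting with the closest ones.

| Work | Target | Result |
|---|---|---|
| Xu et al. (2022) | Nominal value | Lower bound from a pessimistic objective |
| Wang et al. (2017) | Nominal value | Minimax error of order $n^{-1/2}$ |
| Tian et al. (2017) | Distribution of coin biases, $m$ tosses each | Error of order $1/m$ in one dimension |
| This paper | Robust value | Tight dependence on $m$, $k$ and $\alpha$ |

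*Table 1: Related targets and guarantees.*

**Robust policy learning.** Other work protects against confounding (Kallus and Zhou 2018) or against shifts in contexts and rewards (Si et al. 2020). Luong et al. (2026) give minimax bounds for optimal-transport shifts when the sample is large relative to a coverage parameter. Tessler et al. (2019) study perturbed actions in reinforcement learning. We know of no earlier minimax result for $W$.

**Nonsmooth functionals.** Pairing polynomial estimators with moment-matching priors is the method of Lepski et al. (1999) and Cai and Low (2011). Ma et al. (2021) apply it to off-policy evaluation with a partly known logger. Collision thresholds $S^{1-1/m}$ appear in Raskhodnikova et al. (2009), and the threshold $\sqrt S$ for distribution-free inference in Lee and Barber (2021). Our statistical arguments follow this tradition.

The closest result is that of Tian et al. (2017). Its multivariate extension uses a Jackson theorem whose constant depends on the dimension. Theorem 1 shows that, for the robust value, the dependence on dimension is $\sqrt k$ and stops at $k\approx 1+e^\alpha$.

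**Polynomials from algorithms.** Quantum query algorithms yield approximating polynomials (Beals et al. 2001). Logarithmic overheads can be removed for noisy Boolean inputs (Høyer et al. 2003; Sherstov 2013), but our inputs are arbitrary reals with no gap. For nested expectations, Blanchet et al. (2025) obtain cost $1/\varepsilon$ up to logarithmic factors.

Our construction uses no quantum theory. Its composition of functions with positive imaginary part is inspired by the scattering analysis of Farhi et al. (2008) and the transducers of Belovs et al. (2024). Its outer search resembles one-dimensional convex bandit optimization (Agarwal et al. 2011).

## 3 Preliminary

**Notation.** The contexts are $[S]$, the actions are $[k]$ with $k\ge2$, and $\Delta_k$ is the probability simplex. The log consists of $n$ independent triples with $X_i\sim\mu$, $A_i\sim\pi_0(\cdot|X_i)$ and $R_i\in[0,1]$. Both $\mu$ and $\pi_0$ are known, and $\pi_0\ge q$ for a fixed $q\in(0,1/k]$. The conditional reward laws are arbitrary, with mean vectors $r(x)\in[0,1]^k$.

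The letters $c,C$ denote positive universal constants, which may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide only such constants, and $a\ll b$ means $a/b\to0$.

**Value function.** Fix $\alpha>0$. For $p\in\Delta_k$ and $r\in[0,1]^k$, put

$$w_p(r)=\min\{\langle p',r\rangle:\ p'\in\Delta_k,\ e^{-\alpha}p\le p'\le e^\alpha p\}.$$

Then $V(\pi)=\sum_x\mu(x)\langle\pi(\cdot|x),r(x)\rangle$ and $W(\pi)=\sum_x\mu(x)\,w_{\pi(\cdot|x)}(r(x))$.

**Definition 1.** The minimax evaluation error and the minimax regret are

$$\mathrm{Err}=\sup_{\mu,\pi_0,\pi}\ \inf_{\hat W}\ \sup_{\text{rewards}}\mathbb E|\hat W-W(\pi)|,$$

$$\mathrm{Reg}_N=\sup_{\mu,\pi_0,|\mathcal F|\le N}\ \inf_{\hat\pi\in\mathcal F}\ \sup_{\text{rewards}}\mathbb E\Big[\max_{\pi\in\mathcal F}W(\pi)-W(\hat\pi)\Big].$$

Procedures may be randomized. As in Xu et al., the learner must return a member of $\mathcal F$. This restriction matters, because deterministic policies are unaffected by $\mathcal U_\alpha$.

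**Offline estimators.** The IPS estimator is

$$\hat V_{\rm IPS}(\pi)=\frac1n\sum_{i=1}^n\frac{\pi(A_i|X_i)}{\pi_0(A_i|X_i)}R_i.$$

It is unbiased for $V(\pi)$ and has variance at most $1/(qn)$.

## 4 Optimal Estimators under $\ell_\infty$ Uncertainty

For $\beta\in(0,1]$, define the lower conditional value at risk

$$\Phi_{p,\beta}(r)=\min\{\langle v,r\rangle:\ v\in\Delta_k,\ v\le p/\beta\}.$$

The following identities are standard in form (Rockafellar and Uryasev 2000). All proofs are in the appendix.

**Lemma 1.** For every $\beta\in(0,1]$,

$$\Phi_{p,\beta}(r)=\max_{t\in\mathbb R}\varphi(t),\qquad \varphi(t)=t-\frac1\beta\sum_ap_a(t-r_a)_+.$$

For $\beta=1/(1+e^\alpha)$,

$$w_p(r)=e^{-\alpha}\langle p,r\rangle+(1-e^{-\alpha})\Phi_{p,\beta}(r),\qquad 0\le\langle p,r\rangle-w_p(r)\le\tanh(\alpha/2).\tag{1}$$

**The approximation error.** Let $E_m(f)$ be the least uniform error on $[0,1]^k$ with which a polynomial of total degree at most $m$ approximates $f$. Put

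$$e_m(k)=\max_{p\in\Delta_k}E_m(w_p).$$

The maximum exists because Lemma 1 makes $w_p$ uniformly Lipschitz in $p$.

**Theorem 1.** For all $k\ge2$, $m\ge1$ and $\alpha>0$, with $K=\min\{k,1+e^\alpha\}$,

$$e_m(k)\asymp(1-e^{-\alpha})\min\Big\{1,\frac{\sqrt K}{m}\Big\}.$$

Moreover, $\sup_k e_1(k)=\frac12\tanh(\alpha/2)$.

In particular, for $\alpha\le1$ the error is of order $\alpha/m$, however many actions there are.

**The degree-$m$ IPS estimator.** For each context $x$, take a best approximation to $w_{\pi(\cdot|x)}$ and write it as

$$P_x(r)=c_x(\emptyset)+\sum_{j=1}^m\sum_{a\in[k]^j}c_x(a)\,r_{a_1}\cdots r_{a_j}.$$

Let $\tau=(S^{m-1}/n^m)^{1/(m+1)}$ and $H=\{x:\mu(x)\ge\tau/S\}$. For $j$ log entries, define

$$h_j=\mathbf 1\{X_1=\dots=X_j\in H\}\ \frac{c_{X_1}(A_1,\dots,A_j)}{\mu(X_1)^{j-1}}\prod_{i=1}^j\frac{R_i}{\pi_0(A_i|X_i)}.$$

Let $U_j$ be the average of $h_j$ over all ordered $j$-tuples of distinct log entries. The estimator is

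$$\hat W_m(\pi)=\sum_{x\in H}\mu(x)c_x(\emptyset)+\sum_{j=1}^mU_j.\tag{2}$$

## 5 Learning Algorithm and Lower Bound

> **Algorithm 1: Robust selection with degree-$m$ IPS**
>
> **Input:** $\alpha$, $m$, $\mu$, $\pi_0$, the class $\mathcal F$ and the log.
>
> 1. Compute $\hat W_m(\pi)$ by (2) for every $\pi\in\mathcal F$.
> 2. Return a maximizer.

**Theorem 2.** If $n\ge m$ and $|\mathcal F|\le N$, then

$$\mathbb E\max_{\pi\in\mathcal F}|\hat W_m(\pi)-W(\pi)|\le\underbrace{e_m(k)}_{\text{I}}+\underbrace{C_{k,m,q}\sqrt N\,\big(\tau+n^{-1/2}\big)}_{\text{II}},$$

where $C_{k,m,q}$ depends only on $k,m,q$. The expected regret of Algorithm 1 is at most twice this bound.

Term II vanishes when $n\gg S^{1-1/m}$. The next theorem shows that no estimator reduces term I until contexts begin to appear $m+1$ times.

**Theorem 3.** Fix $\alpha,k,q$, $m\ge1$ and $N\ge2$. Let $S\to\infty$ with

$$S^{1-1/m}\ll n\ll S^{1-1/(m+1)}.\tag{3}$$

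(a) $\mathrm{Err}\to e_m(k)$.

(b) $\frac12e_m(k)-o(1)\le\mathrm{Reg}_N\le2e_m(k)+o(1)$. If $k=Nk_0$ with $k_0\ge2$, then also $\mathrm{Reg}_N\ge2(1-1/N)\,e_m(k_0)-o(1)$.

(c) There are $\mu,\pi_0,\pi$ with the following property. Suppose a statistic $L$ satisfies $\Pr(L\le W(\pi))\ge1-\delta$ under all reward laws. Then, under some reward law,

$$\Pr\big(L\le W(\pi)-2e_m(k)+o(1)\big)\ge1-\delta-o(1).$$

The upper bounds need only the left condition in (3). The lower bounds need only the right condition, and they hold with uniform logging and binary rewards.

**Corollary 1.**

(i) Fix $\alpha,k,q$, $N\ge2$ and $\gamma\in(0,1)$, and let $n=\lceil S^\gamma\rceil$. As $S\to\infty$, every limit point of $\mathrm{Err}$ and of $\mathrm{Reg}_N$ is

$$\asymp(1-e^{-\alpha})\min\{1,(1-\gamma)\sqrt K\}.$$

(ii) Let $1\ll n\ll\sqrt S$. For fixed $k,q,N$, maximizing $\hat V_{\rm IPS}$ has regret at most $\tanh(\alpha/2)+o(1)$. For every $\varepsilon>0$ there are $k,N$ with $\liminf\mathrm{Reg}_N\ge\tanh(\alpha/2)-\varepsilon$.

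The simulations of Xu et al. also perturb the logger. For moderate $\alpha$ this costs only a constant factor.

**Corollary 2.** In the setting of Corollary 1(i), let $\alpha\le1$. Suppose the logged actions are drawn from an unknown $\tilde\pi_0\in\mathcal U_\alpha(\pi_0)$, and include $\tilde\pi_0$ in the inner suprema of Definition 1. Then every limit point of both risks is $\asymp\alpha(1-\gamma)$.

## 6 Example and Result

We illustrate the case $1\ll n\ll\sqrt S$ through two questions.

**Q1: What does a hard instance look like?** Let $p$ be uniform on $k$ actions and put $l=\lceil k/(1+e^\alpha)\rceil$. Consider two populations.

- In the first, every action has click probability $1-l/k$ in every context. The robust value is $1-l/k$.
- In the second, each context has a random set of $l$ actions that are never clicked, and all other actions are always clicked. By (1), the robust value is $e^{-\alpha}(1-l/k)$.

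The logs have the same law until a context repeats. Yet the robust values differ by

$$(1-e^{-\alpha})(1-l/k)\longrightarrow\tanh(\alpha/2)\qquad(k\to\infty).\tag{4}$$

**Q2: How far can the robust IPS method of Xu et al. be improved?** Take uniform logging, $k\ge1+e^\alpha$ and a log with no repeated context. Their inner minimization raises every observed propensity to $e^\alpha/k$, so their objective equals $e^{-\alpha}\hat V_{\rm IPS}$. It selects the same policy as ordinary IPS. By Corollary 1(ii), its regret guarantee $\tanh(\alpha/2)$ cannot be improved uniformly in $k$ and $N$.

As a lower bound on $W$, the population objective $e^{-\alpha}V$ has worst-case slack $1-e^{-\alpha}$. By (1), the bound $V-\tanh(\alpha/2)$ has slack at most $\tanh(\alpha/2)$. Theorem 3(c) shows that this is optimal uniformly in $k$. The available improvement is therefore exactly the factor $1+e^{-\alpha}$. At $\alpha=0.6$, the slack falls from about $0.45$ to about $0.29$.

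## 7 Conclusion

With unstructured rewards, a small policy class does not make runtime robustness learnable. Even two policies on two actions have nonvanishing minimax regret at every sample size $S^\gamma$ with $\gamma<1$. We have determined the order of this regret in $\gamma$, $k$ and $\alpha$.

Our general upper bounds use the context distribution and hold $k$ fixed as $S$ grows. We make no claim of computational efficiency. The lower bounds leave room for gains under a correct reward model.

# Appendix

We use four published facts. The first three are classical (see Timan 1963).

- **(F1) Jackson.** On a fixed box in $\mathbb R$ or $\mathbb R^2$, a function with $L$-Lipschitz gradient is within $CL/d^2$ of a polynomial of total degree at most $d$, for every $d\ge1$.
- **(F2) Bernstein.** A polynomial of degree at most $m$, with $m\ge1$, has uniform distance at least $c/m$ from $|x|$ on $[-1,1]$.
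- **(F3) Bernstein and V. Markov.** If $\deg Q\le m$ and $|Q|\le M$ on $[-1,1]$, then $|Q'(x)|\le mM/\sqrt{1-x^2}$ and $|Q^{(j)}(0)|\le m^jM$.
- **(F4) Nisan and Szegedy (1994).** A polynomial within $1/3$ of $\min_a x_a$ on $\{0,1\}^k$ has degree at least $c\sqrt k$.

## A Proof of Lemma 1

Put $F(t)=\sum_ap_a\mathbf 1\{r_a\le t\}$ and $t^*=\min\{t:F(t)\ge\beta\}\in[0,1]$. The concave function $\varphi$ has right derivative $1-F/\beta$, so $t^*$ maximizes it. A minimizing $v$ equals $p_a/\beta$ where $r_a<t^*$ and vanishes where $r_a>t^*$. Hence $\langle v,r\rangle=\varphi(t^*)$.

Now write $p'=e^{-\alpha}p+(1-e^{-\alpha})v$. The constraints on $p'$ become $v\in\Delta_k$ and $v\le(1+e^\alpha)p$, which proves the identity in (1).

For a minimizing $v$, the vector $p-\beta v$ is nonnegative with mass $1-\beta$. Thus $\Phi_{p,\beta}\le\langle p,r\rangle\le\beta\Phi_{p,\beta}+1-\beta$. The inequalities in (1) follow because $(1-e^{-\alpha})(1-\beta)=\tanh(\alpha/2)$. ∎

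## B Proof of Theorem 1

A *coin of degree $d$* is a polynomial $T:[0,1]^k\to[0,1]$ of degree at most $d$. Tossing it returns "above" with probability $T(r)$ and "below" otherwise.

Consider a finite adaptive procedure that tosses coins independently. If the degrees sum to at most $d$ along every path, then each outcome has a probability that is a polynomial in $r$ of degree at most $d$. We build such a procedure that nearly maximizes $\varphi$.

### B.1 Coins from analytic functions

Let $G(z;r)$ be analytic in $|z|<1$ for each $r\in[0,1]^k$. Call $G$ *graded* if its coefficient of $z^j$ is a polynomial in $r$ of degree at most $j$, for every $j$. Sums and products of graded functions are graded. So is $f\circ G$ for $f$ analytic on the range of $G$, because $G(0;r)$ does not depend on $r$.

**Lemma 2.** Let $G$ be graded with $\operatorname{Im}G>0$. For every integer $d\ge1$ there is a coin $T$ of degree $d$ such that, with $\rho=e^{-1/d}$,

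$$T(r)\lesssim\arg G(\rho;r),\qquad 1-T(r)\lesssim\pi-\arg G(\rho;r).$$

*Proof.* The function $U=\pi^{-1}\operatorname{Im}\log G$ is harmonic with values in $(0,1)$. It is therefore the Poisson integral of a boundary function $U^*$ with values in $[0,1]$.

Since $\log G$ is graded, $U=\operatorname{Re}\sum_jb_j(r)z^j$ with $\deg b_j\le j$. Put

$$T=\operatorname{Re}\sum_{j<d}(1-j/d)\,b_j.$$

This is the average of $U^*$ against the Fejér kernel, so $T$ is a coin.

On $[-\pi,\pi]$, the Fejér kernel is at most $\min\{d,\pi^2/(d\psi^2)\}$. The Poisson kernel at $\rho$ is at least $1/[2d(d^{-2}+\psi^2)]$. The first is therefore at most $C$ times the second. Apply this comparison to $U^*$ and to $1-U^*$. ∎

### B.2 A threshold test

**Lemma 3.** Fix $p$, a window $[t,t+h]\subset[0,1]$ with $h>0$, a threshold $\theta\in(0,2]$ and $D\ge1$. There are a function $y(r)\in[F(t),F(t+h)]$ and a coin of degree $O\big(D/(h\sqrt\theta)\big)$ with the following property. Whenever $y\ne\theta$, the coin reports the wrong side of $\theta$ for $y$ with probability at most

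$$\big(D\,|y/\theta-1|\big)^{-2}.$$

*Proof.* Choose a smooth $s:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,t]$ and $0$ on $[t+h,\infty)$, with $|s'|\lesssim h^{-1}$ and $|s''|\lesssim h^{-2}$. Put $y=\sum_ap_as(r_a)^2$ and $Y=\sqrt y$.

*Step 1: an analytic version of $s$.* Let $d_l=2^l\lceil1/h\rceil$ for $l\ge0$. Taking differences of the approximations in (F1) gives $s=\sum_lf_l$ on $[0,1]$, where $\deg f_l\le d_l$ and $|f_l|\le B_l:=C4^{-l}$. In particular, $\sum_lB_ld_l\lesssim1/h$. Define

$$\sigma_a(z)=\sum_l\frac{2f_l(r_a)z^{d_l}}{1+z^{2d_l}},\qquad \kappa(z)=\mathrm i\sum_lB_l\frac{1-z^{2d_l}}{1+z^{2d_l}}.$$

Both series converge locally uniformly in the disc, and both are graded.

With $\zeta=z^{d_l}$, the $l$-th term of $\kappa\pm\sigma_a$ is $B_l$ times a convex combination of

$$\mathrm i\,\frac{1-\mathrm i\zeta}{1+\mathrm i\zeta}\qquad\text{and}\qquad\mathrm i\,\frac{1+\mathrm i\zeta}{1-\mathrm i\zeta}.$$

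Hence $\kappa\pm\sigma_a$ and $\kappa$ have positive imaginary part. For $b>0$, set

$$G_b=\sum_ap_a\,\frac{2}{(b+\kappa+\sigma_a)^{-1}+(b+\kappa-\sigma_a)^{-1}}=b+\kappa-\frac{\sum_ap_a\sigma_a^2}{b+\kappa}.$$

The first expression shows that $\operatorname{Im}G_b>0$, and the second shows that $G_b$ is graded.

*Step 2: comparing $Y$ with $b$.* At $\rho=e^{-1/d}$ we have $\kappa(\rho)=\mathrm i\xi$, where

$$\xi=\sum_lB_l\tanh(d_l/d)\lesssim\frac1{hd}.$$

Also $\sigma_a(\rho)=\sum_lf_l(r_a)\operatorname{sech}(d_l/d)$. Since $1-\operatorname{sech}x\le\tanh x$ for $x\ge0$, we get $|\sigma_a(\rho)-s(r_a)|\le\xi$. Thus $\tilde Y=(\sum_ap_a\sigma_a(\rho)^2)^{1/2}$ satisfies $|\tilde Y-Y|\le\xi$. Factoring $G_b(\rho)$ gives

$$\arg G_b(\rho)=\arg(b-\tilde Y+\mathrm i\xi)+\arg(b+\tilde Y+\mathrm i\xi)-\arg(b+\mathrm i\xi).$$

If $Y\le b-2\xi$, this is at most $2\xi/(b-Y)$. If $Y\ge b+2\xi$, it is at least $\pi-2\xi/(Y-b)-\xi/b$. Lemma 2 therefore gives a coin of degree $d$ that compares $Y$ with $b$, with error probability at most

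$$\frac C{hd}\Big(\frac1{|Y-b|}+\frac1b\Big).\tag{5}$$

When $|Y-b|<2\xi$, the bound holds trivially for large $C$.

*Step 3: faster decay for large $Y$.* Put $b=\sqrt\theta$ and $v=Y/b$. For $i=0$, and for each $i\ge1$ with $2^ib\le1$, toss the coin of Step 2 with threshold $2^ib$ and degree $\lceil C\Lambda D2^{-i/2}/(hb)\rceil$. Here $C$ is the constant in (5), and $\Lambda\ge2$ is a universal constant chosen below. Report "above" if any coin does.

The total degree is $O(D/(hb))$. By (5), coin $i$ errs with probability at most

$$\frac{2^{i/2}}{\Lambda D}\Big(\frac1{|v-2^i|}+2^{-i}\Big).\tag{6}$$

If $v<1$, then $2^i-v\ge2^i(1-v)$. Summing (6) bounds the error probability by $C/[\Lambda D(1-v^2)]$.

If $v>1$, an error requires every coin to report "below". Coin $0$ does so with probability at most $v/[\Lambda D(v-1)]$. Let $i_1=\max\{0,\lfloor\log_2v\rfloor-1\}$. For $1\le i\le i_1$, coin $i$ is present and reports "below" with probability at most $2^{-i/2}$. The product of these last bounds is

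$$2^{-i_1(i_1+1)/4}\lesssim4^{-i_1}\lesssim v^{-2}.$$

The error probability is therefore at most $C/[\Lambda D(v^2-1)]$.

Choose $\Lambda$ so that both bounds are at most $1/(2D|v^2-1|)$. A majority of three independent repetitions turns an error probability $\epsilon$ into at most $3\epsilon^2$. Since $v^2=y/\theta$, the lemma follows. ∎

### B.3 The upper bound

**Lemma 4.** For all $k$, $p\in\Delta_k$, $\beta\in(0,1]$ and $m\ge1$, we have $E_m(\Phi_{p,\beta})\lesssim1/(m\sqrt\beta)$.

*Proof.* Define the slope $\ell(t)=|F(t)/\beta-1|$ for $t\ne t^*$, and put $\ell(t^*)=0$. It is nondecreasing as $t$ moves away from $t^*$ on either side, and

$$0\le\varphi(t^*)-\varphi(t)\le|t-t^*|\,\ell(t).\tag{7}$$

Fix an integer $J\ge0$. Put $\eta_j=(3/4)^j$, $\eta=\eta_J$ and $\delta_j=(\eta/\eta_j)^{3/2}$.

*The search.* We maintain an interval $I$, a point $t\in I$ and a slope scale $u$. Initially $I=[0,1]$, $t=0$ and $u=1$. In round $j=0,\dots,J-1$, write $I=[x-2h,x+2h]$ and run two tests from Lemma 3, both with $D=6/(u\sqrt{\delta_j})$:

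- test A has window $[x-h,x]$ and threshold $\beta(1-u/2)$;
- test B has window $[x,x+h]$ and threshold $\beta(1+u/2)$.

Then take the first branch that applies.

1. If A reports "below", set $I\leftarrow[x-h,x+2h]$ and $t\leftarrow\max\{t,x-h\}$.
2. If B reports "above", set $I\leftarrow[x-2h,x+h]$ and $t\leftarrow\min\{t,x+h\}$.
3. Otherwise, set $t\leftarrow x$ and $u\leftarrow3u/4$.

Let $I_j,t_j,u_j$ be the state after $j$ rounds. On every path $u_j|I_j|=\eta_j$. Hence the total degree is at most

$$C\sum_{j<J}\frac1{\eta_j\sqrt{\delta_j\beta}}=\frac C{\eta\sqrt\beta}\sum_{j<J}\Big(\frac\eta{\eta_j}\Big)^{1/4}\lesssim\frac1{\eta\sqrt\beta}.\tag{8}$$

*Faults.* Call a round faulty in the following three cases. Each has an associated point $x'$.

- Branch 1 is taken although $t^*<x'=x-h$. Then test A has $y\ge\beta(1+\ell(x'))$.
- Branch 2 is taken although $t^*>x'=x+h$. Then test B has $y\le\beta(1-\ell(x'))$.
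- Branch 3 is taken although $\ell(x')>u$, where $x'=x$. If $x>t^*$, test B has $y\ge\beta(1+\ell(x'))$. If $x<t^*$, test A has $y\le\beta(1-\ell(x'))$.

In each case the named test has erred, and its margin satisfies $|y/\theta-1|\ge(u+\ell(x'))/6$. Given the past, each type of fault therefore has probability at most

$$\delta_j\Big(\frac{u_j}{u_j+\ell(x')}\Big)^2.$$

Let $Z_j=\ell(x')$ if round $j$ is faulty, and $Z_j=0$ otherwise. Then

$$\Pr(\text{round }j\text{ is faulty}\mid\text{past})\le3\delta_j,\qquad\mathbb E[Z_j\mid\text{past}]\le3\delta_ju_j.\tag{9}$$

*Expected loss.* Without a fault, branches 1 and 2 can only move $t$ toward $t^*$, without crossing it. Without a fault, branch 3 moves $t$ to a point of slope at most $u_j$. So in every round

$$\ell(t_{j+1})\le\max\{\ell(t_j),u_j,Z_j\}.$$

Let $j_*$ be the first faulty round, with $j_*=J$ if there is none. Since $\ell(0)\le1$, induction gives $t^*\in I_j$ and $\ell(t_j)\le2u_j$ for all $j\le j_*$. The intervals are nested, so $t_J\in I_{j_*}$. By (7), and because $Z_j=0$ for $j<j_*$,

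$$\varphi(t^*)-\varphi(t_J)\le|I_{j_*}|\Big(2u_{j_*}+\sum_jZ_j\Big)=2\eta_{j_*}+\sum_j|I_{j\wedge j_*}|\,Z_j.$$

The length $|I_{j\wedge j_*}|$ is determined before round $j$, and $|I_{j\wedge j_*}|u_j\le\eta_j+\eta_{j_*}$. Also $\sum_j\delta_j\lesssim1$ and $\sum_j\delta_j\eta_j\lesssim\eta$. Thus (9) gives $\mathbb E\eta_{j_*}\le\eta+3\sum_j\delta_j\eta_j\lesssim\eta$, and then

$$\mathbb E[\varphi(t^*)-\varphi(t_J)]\le2\,\mathbb E\eta_{j_*}+3\sum_j\delta_j(\eta_j+\mathbb E\eta_{j_*})\lesssim\eta.\tag{10}$$

*The polynomial.* Let $\psi_t(x)=\eta^{-1}\int_0^\eta(t-v-x)_+\,dv$. Its derivative is $1/\eta$-Lipschitz, and

$$\varphi(t)\le t-\frac1\beta\sum_ap_a\psi_t(r_a)\le\varphi(t-\eta)+\eta\le\varphi(t^*)+\eta.$$

By (F1), $\psi_t$ is within $C\beta\eta$ of a polynomial of degree $\lceil1/(\eta\sqrt\beta)\rceil$ on $[0,1]$. Substituting this polynomial gives a polynomial $Q_t(r)$ of the same degree with

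$$\varphi(t)-C\eta\le Q_t(r)\le\varphi(t^*)+C\eta.$$

The possible values of $t_J$ form a finite set that does not depend on $r$. So

$$P(r)=\sum_t\Pr{}_r(t_J=t)\,Q_t(r)$$

is a polynomial. By (8) its degree is at most $C_0/(\eta\sqrt\beta)$ for a universal $C_0$. By (10) it is within $C\eta$ of $\Phi_{p,\beta}$.

If $m\sqrt\beta\ge C_0$, take the largest $J$ for which this degree bound is at most $m$. Otherwise, the constant $1/2$ suffices. ∎

To obtain the dependence on $k$, take $\beta=1/(1+e^\alpha)$. Replacing $p_a$ by $\min\{p_a,\beta\}$ does not change the constraints that define $\Phi_{p,\beta}$. The new weights have total mass $M\in[\beta,\min\{1,k\beta\}]$.

Normalizing them gives $\Phi_{p,\beta}=\Phi_{p',\beta'}$ with $p'\in\Delta_k$ and $1\le1/\beta'=M/\beta\le K$. Lemma 4, the trivial bound $E_m(\Phi_{p,\beta})\le1/2$ and (1) now prove the upper bound of Theorem 1.

### B.4 The lower bound

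Let $p$ be uniform on $k'=\lfloor K\rfloor\ge2$ actions. On these actions $p_a/\beta\ge1$, so $\Phi_{p,\beta}$ is the minimum of $k'$ coordinates. By (1), it suffices to prove the following. If $P$ has degree at most $m$ and is within $\varepsilon$ of $\min_ar_a$ on $[0,1]^{k'}$, then $\varepsilon\gtrsim\min\{1,\sqrt{k'}/m\}$.

Restricting to $r=(\frac{1+x}2,\frac{1-x}2,1,\dots,1)$ and applying (F2) gives $m\varepsilon\ge c$. We may assume $\varepsilon\le1/24$. For $x\in\{0,1\}^{k'}$, define the univariate polynomial

$$Q_x(\zeta)=\frac2\zeta\Big[P\Big(\frac{\mathbf 1+\zeta x}2\Big)-P\Big(\frac{\mathbf 1}2\Big)\Big].$$

It satisfies

$$|Q_x(\zeta)|\le1+\frac{4\varepsilon}{|\zeta|}\quad(0<|\zeta|\le1),\qquad\Big|Q_x(24\varepsilon)-\min_ax_a\Big|\le\frac16.$$

Let $M=\max_{[-1,1]}|Q_x|$. For $|\zeta|\ge1/(4m)$ we have $|Q_x|\le1+16m\varepsilon$. For $|\zeta|\le1/(4m)$, (F3) gives $|Q_x'|\le2mM$. Hence $M\le1+16m\varepsilon+M/2$, so $M\le2+32m\varepsilon$.

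The coefficient of $\zeta^j$ in $Q_x$ is a polynomial in $x$ of degree at most $j+1$. By (F3), its absolute value is at most $Mm^j/j!$. At $\zeta=24\varepsilon$, the terms with $j\ge d$ therefore contribute at most

$$(2+32m\varepsilon)\,2^{-d}e^{48m\varepsilon}.$$

This is at most $1/6$ for $d=\lceil C(1+m\varepsilon)\rceil$. The remaining terms form a polynomial in $x$ of degree at most $d$ that is within $1/3$ of $\min_ax_a$. By (F4), $1+m\varepsilon\gtrsim\sqrt{k'}$. Together with $m\varepsilon\ge c$, this gives $m\varepsilon\gtrsim\sqrt{k'}$.

### B.5 Degree one

By (1), the affine function $\langle p,r\rangle-\frac12\tanh(\alpha/2)$ has error at most $\frac12\tanh(\alpha/2)$. Conversely, every affine function of $r$ has the same mean in the two populations of Section 6. So $2e_1(k)$ is at least the gap in (4), which tends to $\tanh(\alpha/2)$. This completes the proof of Theorem 1. ∎

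## C Proof of Theorem 2

By independence of the log entries, $\mathbb E\hat W_m(\pi)=\sum_{x\in H}\mu(x)P_x(r(x))$. Since $\mu(H^c)\le\tau$ and $0\le w_p\le1$, the absolute bias is at most $e_m(k)+\tau$.

Each $P_x$ is bounded by $2$ on the cube. By equivalence of norms, its coefficients can be taken bounded by a constant depending only on $k$ and $m$.

Copies of $h_j$ on disjoint tuples are independent. If two tuples share $l\ge1$ entries, the product of their copies vanishes unless all $2j-l$ contexts agree and lie in $H$. The expected absolute product is therefore at most

$$C_{k,m,q}\sum_{x\in H}\mu(x)^{2j-l}\mu(x)^{2-2j}\le C_{k,m,q}\,(S/\tau)^{l-1}.$$

The fraction of pairs of tuples that share $l$ entries is $O_m(n^{-l})$. Hence, allowing the constant to change,

$$\operatorname{Var}\hat W_m(\pi)\le C_{k,m,q}\sum_{l=1}^m\frac{(S/\tau)^{l-1}}{n^l}\le C_{k,m,q}\Big(\frac1n+\tau^2\Big).$$

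The last step holds because the summands form a geometric sequence with end terms $1/n$ and $\tau^2$.

The expected maximum absolute value of $N$ centered variables is at most the square root of the sum of their variances. This proves the stated bound. The regret of a maximizer of $\hat W_m$ is at most $2\max_{\mathcal F}|\hat W_m-W|$. ∎

## D Proof of Theorem 3 and Corollary 1

The upper bounds follow from Theorem 2, because the left condition in (3) gives $\tau\to0$ and $n\to\infty$.

**Matching moments.** Choose $p$ with $E_m(w_p)=e_m(k)>0$. By the Hahn–Banach and Riesz theorems, some signed measure of norm $1$ on $[0,1]^k$ annihilates all polynomials of degree at most $m$ and integrates $w_p$ to $e_m(k)$. Its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\nu_1,\nu_0$ with equal moments through degree $m$ and

$$\int w_p\,d\nu_1-\int w_p\,d\nu_0=2e_m(k).\tag{11}$$

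**The hypotheses.** We may assume $S$ is even, by discarding a context. Take $\mu$ and $\pi_0$ uniform and the rewards Bernoulli. Each hypothesis below draws the vectors $r(x)$ independently across contexts. At every context, the hypotheses being compared have equal moments through degree $m$.

Given the logged contexts and actions, the likelihood of the rewards is a product over $x$ of polynomials in $r(x)$. The degree of each factor is at most the number of visits to $x$. The laws of the log therefore agree unless some context appears more than $m$ times. Their total variation distance is at most

$$n^{m+1}/S^m=o(1).\tag{12}$$

Under each hypothesis, $W(\pi)$ is an average of $S$ independent variables in $[0,1]$. It is within $S^{-1/4}$ of its mean with probability $1-o(1)$.

**Part (a).** Let $\pi$ play $p$ everywhere. Hypothesis $i\in\{0,1\}$ draws every $r(x)$ from $\nu_i$. By (11) and (12), the two average risks of any estimator sum to at least $2e_m(k)-o(1)$.

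**Part (c).** Use the same two hypotheses. Under hypothesis $0$, validity implies

$$\Pr\Big(L\le\int w_p\,d\nu_0+S^{-1/4}\Big)\ge1-\delta-o(1).$$

By (12), this also holds under hypothesis $1$. There it implies $L\le W(\pi)-2e_m(k)+2S^{-1/4}$ with probability at least $1-\delta-o(1)$. Some realization of the vectors $r(x)$ has at least this conditional probability.

**Part (b), two policies.** Split the contexts into two halves. For $i\in\{1,2\}$, policy $\pi_i$ plays $p$ on half $i$ and action $1$ on the other half. Hypothesis $i$ uses $\nu_1$ on half $i$ and $\nu_0$ on the other half.

The two measures give $r_1$ the same mean. So under hypothesis $i$, the mean of $W(\pi_i)-W(\pi_{3-i})$ is $e_m(k)$. For uniformly random $i$, (12) shows that every learner misses $\pi_i$ with probability at least $1/2-o(1)$. Its regret is therefore at least $e_m(k)/2-o(1)$.

**Part (b), $N$ policies.** Split the actions into $N$ blocks of size $k_0$, and construct $p,\nu_0,\nu_1$ in dimension $k_0$. Policy $\pi_i$ plays $p$ on block $i$. Hypothesis $i$ draws block $i$ of $r(x)$ from $\nu_1$ and the other blocks from $\nu_0$, all independently.

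The joint moments agree through degree $m$. Under hypothesis $i$, policy $\pi_i$ leads every other policy by $2e_m(k_0)$ in mean. For uniformly random $i$, every learner misses it with probability at least $1-1/N-o(1)$. This proves Theorem 3. ∎

**Corollary 1(i).** Put $g=1/(1-\gamma)>1$. The upper bounds apply with $m=\lceil g\rceil-1$, and the lower bounds with $m=\lfloor g\rfloor$. Both integers lie in $[g/2,g]$, so Theorem 1 gives the claim.

**Corollary 1(ii).** By (1), the regret of IPS is at most $\tanh(\alpha/2)+2\max_{\mathcal F}|\hat V_{\rm IPS}-V|$. The last term has expectation at most $2\sqrt{N/(qn)}$. For the lower bound, use Theorem 3(b) with $m=1$ and large $N,k_0$, together with $\sup_ke_1(k)=\frac12\tanh(\alpha/2)$. ∎

## E Proof of Corollary 2

The lower bound follows from Corollary 1(i), since $\tilde\pi_0=\pi_0$ is allowed and $2\le K\le1+e$.

For the upper bound, fix a context $x$ and put $\omega_a=\tilde\pi_0(a|x)/\pi_0(a|x)$ and $v_a=\omega_ar_a$. Given $X=x$, the variables $\mathbf 1\{A=a\}/\pi_0(a|x)$ and $R\,\mathbf 1\{A=a\}/\pi_0(a|x)$ are unbiased for $\omega_a$ and $v_a$. Both are bounded by $1/q$.

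The construction (2) and Appendix C therefore apply to any degree-$m$ polynomial in $(\omega,v)$ whose coefficients are bounded in terms of $k$ and $m$. It remains to approximate $w_p(r)$ within $C\alpha/m$ by such a polynomial. We treat the two terms of (1) separately.

**The linear term.** We have the identity

$$\frac{v_a}{\cosh\alpha}\sum_{j<m}\Big(1-\frac{\omega_a}{\cosh\alpha}\Big)^j=r_a\Big[1-\Big(1-\frac{\omega_a}{\cosh\alpha}\Big)^m\Big].$$

The left side has degree $m$. Since $\omega_a\in[e^{-\alpha},e^\alpha]$, it differs from $r_a$ by at most $(\tanh\alpha)^m\le\alpha(\tanh1)^{m-1}\lesssim\alpha/m$.

**The nonlinear term.** Let $\Omega=\{(\omega,v):1/e\le\omega\le e,\ 0\le v\le\omega\}$. In the proof of Lemma 4, polynomials in $r$ are introduced only by applying (F1) to $s(r_a)$ and $\psi_t(r_a)$.

On the box $[1/e,e]\times[0,e]$, the functions $s(v/\omega)$ and $\psi_t(v/\omega)$ have gradients with Lipschitz constants $O(h^{-2})$ and $O(\eta^{-1})$. The two-variable case of (F1) thus gives the same degrees and errors as before, up to universal constants. Every other step is unchanged when coins and graded functions are defined on $\Omega^k$.

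We obtain a polynomial of degree at most $m$ that is within $C/(m\sqrt\beta)\lesssim1/m$ of $\Phi_{p,\beta}(r)$ on $\Omega^k$. Its coefficients are bounded in terms of $k$ and $m$, because $\Omega^k$ has nonempty interior. Its weight in (1) is $1-e^{-\alpha}\le\alpha$.

Taking $m=\lceil1/(1-\gamma)\rceil-1$ completes the proof. ∎
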